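# Fundamental Limits of Ridge-Regularized Empirical Risk Minimization with Correlated Features and Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Pedarsani and Thrampoulidis proved lower bounds on the high-dimensional error of ridge-regularized empirical risk minimization for convex losses and isotropic Gaussian features. We remove both restrictions. For linear models with correlated Gaussian features, we bound the prediction error of every global minimizer, for every continuous loss that is bounded below and suitably integrable. Neither replica symmetry nor uniqueness of the minimizer is assumed. For log-concave noise, explicit convex losses come arbitrarily close to the bound, so it is exact and non-convexity gains nothing. In particular, under Gaussian noise no such loss improves on optimally tuned ridge regression. For isotropic features the bound reduces to the known Fisher-information bound. With correlated features it involves an additional slope constraint, which can raise it strictly. We also extend the lower bound for binary models.

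## 1 Introduction

Ridge-regularized empirical risk minimization (RERM) estimates $x_0\in\mathbb R^n$ from samples $(y_i,a_i)$, $i\in[m]$, by

$$\hat x_{\mathcal L,\lambda}\in\arg\min_{x}\ \frac1m\sum_{i=1}^m\mathcal L(y_i,a_i^Tx)+\frac\lambda2\|x\|^2 .\tag{1}$$

For proportional $m$ and $n$, Taheri, Pedarsani and Thrampoulidis [1] bounded the error of (1) over convex losses and over $\lambda$. They assumed isotropic features and left correlated features open. This paper asks: *What is the smallest error of RERM when the features are correlated? Which loss achieves it? Can a non-convex loss do better?* We consider the two models of [1].

*Linear models:* $y_i=a_i^Tx_0+z_i$, with loss $\mathcal L(y_i-a_i^Tx)$.

*Binary models:* $y_i=f(a_i^Tx_0)\in\{\pm1\}$ for a possibly random link $f$, with loss $\mathcal L(y_ia_i^Tx)$.

**Assumption 1 (High-dimensional asymptotics).** $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$.

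**Assumption 2 (Correlated Gaussian features).** The $a_i$ are iid $\mathcal N(0,\Sigma)$, and the eigenvalues $s_j$ of $\Sigma$ lie in a fixed interval $[1/C_0,C_0]$. The vector $\theta_0=\Sigma^{1/2}x_0$ is a deterministic unit vector, with coordinates $\theta_{0j}$ in the eigenbasis. The measures that put masses $1/n$ and $\theta_{0j}^2$ at the points $s_j$ converge weakly to $\pi$ and $\pi_0$, respectively.

**Overview of Contributions.**

- For linear models, we prove a lower bound $\alpha_\star$ on the prediction error that holds for convex and non-convex losses alike; see Theorem 2.1.
- For log-concave noise, we show that $\alpha_\star$ is the exact optimum for every $\delta$, $\pi$ and $\pi_0$, and we give the optimal tuning; see Lemma 2.1 and Theorem 2.2.
- We show that the direct Fisher-information analogue of the bound in [1] can be unattainable, and we bound the sub-optimality of ridge-regularized least squares (RLS); see Proposition 2.1 and Corollary 2.1.
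- For binary models, we extend the bound of [1] to correlated features and non-convex losses; see Theorem 3.1.

### 1.1 Prior Work

Optimal convex losses for isotropic features were studied in [1, 2, 3, 4]. Aubin et al. [5] designed a loss whose fixed-point equations match the Bayes-optimal ones. Limits of convex penalties with the square loss appear in [6, 7]. For correlated features, the asymptotics of a given convex loss are known [8], and ridge regression is well understood [9, 10].

Non-convex losses have been analyzed under a replicon or trivialization condition [11, 12], and through message-passing algorithms [13, 14]. A variational formula for the free energy of the spherical perceptron is given in [15]. These results concern a given loss and do not give the optimum over losses for correlated features.

When $\Sigma=I$, RERM is rotation equivariant, so the Bayes risk computed in [16] already bounds the error of any loss. No bound that applies to all estimators can give our result for general $\Sigma$. For example, let the noise be Gaussian, let $\Sigma$ have two eigenspaces of dimension $n/2$, and let $x_0$ lie in one of them. Ridge regression restricted to that eigenspace has error strictly below $\alpha_\star$, by (2) and Corollary 2.1.

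Our proof uses no asymptotic formula for the minimizer. It compares minimum values before and after law-preserving transformations of the data, in the spirit of stochastic stability for spin glasses [17, 18]. The test vectors are a block version of non-backtracking message passing [19]. A quadratic perturbation centered at the true signal was used in [6]. Monotone projection of a score was used in [20] to make the loss convex. Here the projection makes the proximal map monotone, and it can be needed even for log-concave noise.

**Notation.** We write $\|x\|_\Sigma^2=x^T\Sigma x$. The variable $G$ is standard normal and independent of everything else. The Fisher information for location is $\mathcal I(\cdot)$. The Moreau envelope is $\mathcal M_{\mathcal L}(x;\tau)=\min_v\{(x-v)^2/(2\tau)+\mathcal L(v)\}$, with minimizer $\mathrm{prox}_{\mathcal L}(x;\tau)$. The identity map is $\mathrm{id}$, and $v_J$ is $v$ with the coordinates outside $J$ set to zero.

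## 2 Linear Models

**Assumption 3 (Noise distribution).** The $z_i$ are iid copies of $Z$, independent of the features. The variable $Z$ has a density, mean zero and finite variance.

Put $V_a=Z+aG$, with density $p_a$ and score $\xi_a=p_a'/p_a$. The lower bound needs the density of $Z$ only to ensure that $a^2\mathcal I(V_a)\to0$ as $a\to0$, a limit also used in [1].

A loss $\mathcal L:\mathbb R\to\mathbb R$ is *admissible* if it is continuous, bounded below, and satisfies $\mathbb E\sup_{|a|\le1}\mathcal L(Z+aG)<\infty$. The square, absolute, Huber, Cauchy and Tukey losses are examples.

### 2.1 Background on Asymptotic Performance

For $\kappa\ge0$ and $k=1,2$, define

$$\mathcal B(\kappa)=\int\Big(\frac{\kappa}{s+\kappa}\Big)^2d\pi_0(s),\qquad d_k(\kappa)=\frac1\delta\int\Big(\frac{s}{s+\kappa}\Big)^kd\pi(s).$$

For $\mathcal L(t)=t^2/2$ and $\lambda=\kappa(1-d_1(\kappa))>0$, the limit of $\|\hat x-x_0\|^2_\Sigma$ is $(\mathcal B(\kappa)+d_2(\kappa)\mathbb EZ^2)/(1-d_2(\kappa))$; see [9, 10]. Optimally tuned RLS therefore has squared error $\mathcal E(\mathbb EZ^2)$, where

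$$\mathcal E(v)=\inf\Big\{\frac{\mathcal B(\kappa)+v\,d_2(\kappa)}{1-d_2(\kappa)}:\ \kappa>0,\ d_1(\kappa)\le1\Big\}.\tag{2}$$

### 2.2 Fundamental Limits and Optimal Tuning

Call a triple $(a,\kappa,\psi)$, with $a>0$, $\kappa\ge0$ and $\psi:\mathbb R\to\mathbb R$, *feasible* if

- **(F1)** $\mathbb E[G\,\psi(V_a)]=a$;
- **(F2)** $\mathrm{id}-d_1(\kappa)\,\psi$ is nondecreasing;
- **(F3)** $\mathcal B(\kappa)+d_2(\kappa)\,\mathbb E[\psi(V_a)^2]\le a^2$.

Let $\alpha_\star$ be the infimum of $a$ over feasible triples.

**Theorem 2.1 (Lower bound for all admissible losses).** *Let Assumptions 1–3 hold. Fix an admissible loss $\mathcal L$, convex or not, and $\lambda,\epsilon>0$. With probability tending to one, every global minimizer in (1) satisfies*
$$\|\hat x_{\mathcal L,\lambda}-x_0\|_\Sigma\ge\alpha_\star-\epsilon .$$

The proofs for this section are in Appendix C. The next lemma identifies the extremal triple.

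**Lemma 2.1 (Optimal tuning).** *We have $0<\alpha_\star<1$, and there is a feasible triple $(\alpha_\star,\kappa_\star,\psi_\star)$. Any such triple has $\kappa_\star>0$ and equality in (F3). Put $d_\star=d_1(\kappa_\star)$, $V_\star=V_{\alpha_\star}$ and $T_\star=\mathrm{id}-d_\star\psi_\star$. Then $d_\star\le1$, and $T_\star=0$ if $d_\star=1$. If $d_\star<1$, then $T_\star$ is the $L^2(V_\star)$-projection of*
$$v\mapsto v+t\,\xi_{\alpha_\star}(v)$$
*onto the nondecreasing functions, with $t>0$ chosen so that (F1) holds.*

**Theorem 2.2 (The bound is exact).** *Let Assumptions 1–3 hold, and suppose $V_\star$ has a log-concave density, as it does whenever $Z$ has one. Then $T_\star=\mathrm{prox}_{\mathcal L_\star}(\cdot\,;d_\star)$ for a closed proper convex function $\mathcal L_\star$. For every $\epsilon>0$ and all small enough $\eta>0$, the loss $\mathcal L=\mathcal M_{\mathcal L_\star}(\cdot\,;\eta)$ is convex and admissible, and with $\lambda=\kappa_\star$,*
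$$\mathbb P\big(\|\hat x_{\mathcal L,\lambda}-x_0\|_\Sigma\le\alpha_\star+\epsilon\big)\to1 .$$

So for log-concave noise, the best error over all admissible losses equals the best error over convex ones, and both equal $\alpha_\star$.

If (F2) is dropped, the best choice is $\psi=-\xi_a/\mathcal I(V_a)$. This gives the simpler bound

$$\alpha_\star\ \ge\ \alpha_F:=\inf\Big\{a>0:\ \mathcal B(\kappa)+\frac{d_2(\kappa)}{\mathcal I(V_a)}\le a^2\text{ for some }\kappa\ge0\Big\}.$$

**Proposition 2.1 (Role of the slope constraint).**

*(a) If $\Sigma=I$, then $\alpha_\star=\alpha_F$, and this number is the bound of [1, Theorem 2.1].*

*(b) Suppose $Z$ is bounded, $\pi$ is not a point mass, and $\pi_0$ is the point mass at $s_+:=\max\operatorname{supp}\pi$. Then $\alpha_\star>\alpha_F$ for every $\delta>0$.*

Part (b) covers uniform noise, for which $\alpha_\star$ is exact by Theorem 2.2.

### 2.3 The Sub-optimality Gap of RLS in Linear Models

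**Corollary 2.1.** *Under Assumptions 1–3, if $\mathcal I(Z)<\infty$, then*
$$\frac{\mathcal E(\mathbb EZ^2)}{\mathcal I(Z)\,\mathbb EZ^2}\ \le\ \mathcal E\big(1/\mathcal I(Z)\big)\ \le\ \alpha_\star^2\ \le\ \mathcal E(\mathbb EZ^2).$$

For Gaussian noise all four terms coincide, so tuned RLS is optimal among all admissible losses, for every covariance and signal. This includes the designs in [10] for which the best ridge parameter is negative: no admissible loss with $\lambda>0$ reproduces that gain. For Laplace noise, no admissible loss reduces the squared error of tuned RLS by more than a factor of two.

## 3 Binary Models

Let $S\sim\mathcal N(0,1)$, $Z=Sf(S)$ and $W_\sigma=Z+\sigma G$. Here a loss is *admissible* if it is continuous, bounded below, and satisfies $\mathbb E\sup_{|\mu|,|a|\le R}\mathcal L(\mu Z+aG)<\infty$ for every $R$. The last condition holds for losses of at most exponential growth.

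**Assumption 4 (Link and spectral edge).** $\mathbb E[Sf(S)]\ne0$, $\|\Sigma\|\to s_+$, and $\int(s_+-s)^{-2}d\pi(s)=\infty$.

The integral diverges, for instance, if $\pi$ has an atom at $s_+$ or a square-root edge there. For $t>-1/s_+$, put

$$r_k(t)=\int\Big(\frac s{1+ts}\Big)^kd\pi_0(s),\qquad \bar d(t)=\frac1\delta\int\Big(\frac s{1+ts}\Big)^2d\pi(s).$$

With $\mathcal J(\sigma)=(1+\sigma^2)\big((1+\sigma^2)\mathcal I(W_\sigma)-1\big)$, define

$$\Psi(\sigma,t)=\frac{r_2(t)}{r_1(t)^2}+\frac{\bar d(t)}{r_1(t)^2}\left[\frac1{\mathcal J(\sigma)}+\frac{\big(1-(1+\sigma^2)\,t\,r_1(t)\big)^2}{1+\sigma^2}\right],$$

$$\sigma_\star=\inf\Big\{\sigma>0:\ \inf_{t>-1/s_+}\Psi(\sigma,t)\le1+\sigma^2\Big\}.$$

The Cramér–Rao inequality gives $\mathcal J\ge(\mathbb EZ)^2>0$. Taking $t=0$ and $\sigma$ large then shows $\sigma_\star<\infty$.

**Theorem 3.1 (Lower bound for binary models).** *Let Assumptions 1, 2 and 4 hold. Fix an admissible loss and $\lambda,\epsilon>0$. With probability tending to one, every global minimizer in (1), written as $\Sigma^{1/2}\hat x=\mu\theta_0+h$ with $h\perp\theta_0$, satisfies*
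$$\|h\|\ge\sigma_\star|\mu|-\epsilon .$$

The proof is in Appendix D. If $\|\hat x\|$ stays away from zero, the correlation between $a^T\hat x$ and $a^Tx_0$ on a fresh sample is therefore at most $(1+\sigma_\star^2)^{-1/2}+o_P(1)$.

For $\Sigma=I$, the infimum over $t$ is attained at $t=\sigma^{-2}$, and the condition becomes $\delta\sigma^2\mathcal J(\sigma)\ge1$. The expression in [1, Theorem 3.2] has minimum $1/(\delta\sigma^2\mathcal J(\sigma))$ over its auxiliary variable, so that bound is recovered.

## 4 Conclusion and Future Work

We have determined the best prediction error of RERM over all admissible losses, for linear models with correlated Gaussian features and log-concave noise. The lower bounds also hold for other noise laws and for binary models, but we do not prove them tight in general there. They concern global minimizers, and whether they hold for the local minimizers found by efficient algorithms is open. Non-Gaussian features are another natural extension.

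## References

[1] H. Taheri, R. Pedarsani, C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. AISTATS, 2021. Theorem numbers follow arXiv:2006.08917.

[2] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. PNAS, 2013.

[3] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Related Fields, 2016.

[4] M. Advani, S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. Phys. Rev. X, 2016.

[5] B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. NeurIPS, 2020.

[6] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.

[7] B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

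[8] B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. NeurIPS, 2021.

[9] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[10] D. Wu, J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS, 2020.

[11] M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

[12] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[13] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

[14] S. X. Liu, T. Adhikari, P. Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

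[15] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

[16] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[17] M. Aizenman, P. Contucci. On the stability of the quenched state in mean-field spin-glass models. J. Stat. Phys., 1998.

[18] S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. J. Phys. A, 1998.

[19] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.

[20] O. Feng, Y.-C. Kao, M. Xu, R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.

[21] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

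## A Useful Facts

### A.1 On Fisher Information

Tweedie's formula gives $\mathbb E[G\mid V_a]=-a\,\xi_a(V_a)$. Equivalently, $\mathbb E[Z\mid V_a=v]=v+a^2\xi_a(v)$, and this function is nondecreasing. By Cauchy–Schwarz,

$$\big(\mathbb E[G\psi(V_a)]/a\big)^2=\big(\mathbb E[\xi_a(V_a)\psi(V_a)]\big)^2\le\mathcal I(V_a)\,\mathbb E[\psi(V_a)^2],\tag{3}$$

with equality only for multiples of $\xi_a$. We also use three standard facts: $\mathcal I(V_a)$ is continuous in $a>0$; $1/\mathcal I(V_a)\ge a^2+1/\mathcal I(Z)$ (Stam's inequality); and convolution preserves log-concavity.

If $Z$ has density $p$, then $\mathbb E\big|\mathbb E[G\mid V_a]\big|\le\mathbb E\big[|G|\,\|p(\cdot-aG)-p\|_{L^1}\big]\to0$ as $a\to0$. Since fourth moments are bounded, it follows that

$$a^2\mathcal I(V_a)=\mathbb E\big[\mathbb E[G\mid V_a]^2\big]\to0.\tag{4}$$

### A.2 On Moreau Envelopes

Let $d>0$. By Moreau's theorem, every nondecreasing 1-Lipschitz $T:\mathbb R\to\mathbb R$ equals $\mathrm{prox}_{\mathcal L}(\cdot\,;d)$ for a closed proper convex $\mathcal L$. This means $(v-T(v))/d\in\partial\mathcal L(T(v))$. If $\mathcal L$ has convex conjugate $\mathcal D$, then $\mathcal M_{\mathcal L}(\cdot\,;\eta)$ is convex, has a Lipschitz derivative, and has conjugate $\mathcal D(u)+\eta u^2/2$.

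### A.3 On Gaussian Min-max Comparison

**Theorem A.1 ([21, Theorem 3]).** *Let $S_h,S_u$ be compact, let $\Upsilon$ be continuous on $S_h\times S_u$, and let $\mathbf G,g,b$ have independent standard normal entries. Put*
$$\Phi_1=\min_{S_h}\max_{S_u}\{u^T\mathbf Gh+\Upsilon(h,u)\},\qquad \Phi_2=\min_{S_h}\max_{S_u}\{\|h\|g^Tu+\|u\|b^Th+\Upsilon(h,u)\}.$$
*Then $\mathbb P(\Phi_1<c)\le2\mathbb P(\Phi_2\le c)$ for all $c$. If both sets are convex and $\Upsilon$ is convex-concave, then also $\mathbb P(\Phi_1>c)\le2\mathbb P(\Phi_2\ge c)$.*

## B Structure of Global Minimizers

### B.1 Reduction to a Smooth Perturbed Problem

Put $\Lambda=\lambda\Sigma^{-1}$, and assume without loss of generality that $\mathcal L\ge0$. In both models the objective has the form

$$H_{\mathcal L}(\mu,h)=\frac1m\sum_i\mathcal L(\mu z_i+g_i^Th)+\mathcal P(\mu,h).$$

Here the $z_i$ are iid copies of $Z$, and the $g_i$ are the rows of an independent standard Gaussian matrix $\mathbf G$, whose columns we denote by $\mathbf G_j$.

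- In the linear model, $\mu=1$, $h=\Sigma^{1/2}(x_0-x)$ and $\mathcal P=\frac12(h-\theta_0)^T\Lambda(h-\theta_0)$.
- In the binary model, $\Sigma^{1/2}x=\mu\theta_0+h$ with $h\in\theta_0^\perp$, and $\mathcal P=\frac12(\mu\theta_0+h)^T\Lambda(\mu\theta_0+h)$. The pair $(z_i,g_i)$ consists of the components of $y_i\Sigma^{-1/2}a_i$ along $\theta_0$ and in $\theta_0^\perp$.

Fix $R,\bar a>0$. Let $\Omega$ be the set where $\|h\|\le R$, with $\mu=1$ in the linear model and $|\mu|\le R$ in the binary model. Put $\Gamma=\|h\|^2-\bar a^2\mu^2$. Given $\ell\in C_c^\infty(\mathbb R)$, numbers $\eta,\gamma>0$, and new independent standard Gaussian vectors $w,\zeta$, define

$$H(\mu,h)=\frac1m\sum_i\ell(\mu z_i+\gamma w_i+g_i^Th)+\mathcal P(\mu,h)+\frac\eta2\Gamma(\mu,h)-\frac\gamma{\sqrt m}\zeta^Th .$$

**Lemma B.1.** *Suppose that, with probability not tending to zero, $H_{\mathcal L}$ has a global minimizer in $\Omega$ with $\Gamma\le-2c<0$. Then for every $\eta>0$ there are $\ell\ge0$ and $\gamma\le\min\{1,\sqrt c\}$ such that, with probability not tending to zero, every minimizer of $H$ on $\Omega$ satisfies $\Gamma\le-c$ and $H\le\min H_{\mathcal L}$.*

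*Proof.* Replace $\mathcal L$ by $\mathcal L\wedge L$ one sample at a time, taking all minima over $\Omega$. At step $i$, let $H_{-i}$ be the current objective without sample $i$, and let $\mathcal L_i$ be the loss on that sample. Then

$$\min\big(H_{-i}+(\mathcal L_i\wedge L)/m\big)=\min\big\{\min(H_{-i}+\mathcal L_i/m),\ \min H_{-i}+L/m\big\}.$$

So the minimum drops by at most $(\mathcal L_i-L)_+/m$, evaluated at a minimizer of $H_{-i}$. That minimizer is independent of sample $i$. The total expected drop is thus at most $\sup_\Omega\mathbb E(\mathcal L(\mu Z+\|h\|G)-L)_+$, which tends to zero as $L\to\infty$ by admissibility.

Next choose $\ell\in C_c^\infty$ with $0\le\ell\le L$, uniformly close to $\mathcal L\wedge L$ on $[-L',L']$. With probability tending to one, $\sup_\Omega\|\mu z+\mathbf Gh\|^2\le Cm$, so at most a fraction $C/L'^2$ of the residuals leave this interval. The terms involving $w$ and $\zeta$ change the objective by $O(\gamma)$, uniformly on $\Omega$.

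Put $H^0=H-\eta\Gamma/2$ and fix $\epsilon>0$. Choosing $L,L',\ell,\gamma$ in this order, we obtain for large $m$, with probability at least $1-\epsilon$,
$$H^0\le H_{\mathcal L}+\epsilon\ \text{ on }\Omega,\qquad\min_\Omega H^0\ge\min_\Omega H_{\mathcal L}-\epsilon .$$
When the event in the hypothesis also holds, any minimizer of $H$ satisfies
$$\min H_{\mathcal L}-\epsilon+\tfrac\eta2\Gamma\le H\le\min H_{\mathcal L}+\epsilon-\eta c .$$
It remains to take $\epsilon\le\eta c/4$ sufficiently small. ∎

### B.2 A Scalar Inequality for Global Minimizers

Write $\mathcal P+\frac\eta2\Gamma=\frac12h^TQh-\mu q^Th+\frac12q_0\mu^2$. The coefficients are deterministic and bounded. We use a basis in which $Q$ is diagonal. From now on, $(\mu,h)$ is a minimizer of $H$ on $\Omega$, chosen as a measurable function of the data $(z,w,\mathbf G,\zeta)$. Put

$$u_i=\ell'(\mu z_i+\gamma w_i+g_i^Th),\qquad\hat\nu=\frac{w^Tu}{\gamma m}.$$

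**Proposition B.1.** *Let $E_m$ be events on which $\|h\|<R$, with $\limsup\mathbb P(E_m)>0$. Along a subsequence one can choose outcomes in $E_m$ for which $\mu$, $\|h\|$, $\hat\nu$ and $z^Tu/m$ converge, to limits denoted $\mu$, $\bar h$, $\nu$ and $\chi$, and the following hold.*

*(a) For every continuous $F$, up to $o(1)$,*
$$q^TF(Q)(Q+\nu)h=\mu\,q^TF(Q)q,\qquad \frac{\zeta^TF(Q)(Q+\nu)h}{\gamma\sqrt m}=\frac{\zeta^TF(Q)\zeta}m=\frac{\operatorname{tr}F(Q)}m .$$

*(b) For every continuous $F\ge0$, we have $\mu\,q^TF(Q)h\ge-o(1)$ and $\zeta^TF(Q)h\ge-o(\sqrt m)$.*

*(c) Suppose $\liminf\lambda_{\min}(Q)+\nu>0$. Put $M=(Q+\nu)^{-1}$, and pass to a subsequence on which $\tau_k=\lim m^{-1}\operatorname{tr}M^k$ for $k=1,2$ and $B_0=\lim\|Mq\|^2$ exist. Then there are $a\in[\gamma,(\gamma^2+\bar h^2)^{1/2}]$ and a bounded $\psi$ such that, with $V=\mu Z+aG$,*
$$\mathbb E[G\psi(V)]=a\nu,\qquad\mathbb E[Z\psi(V)]=\chi,\qquad \mathrm{id}-\tau_1\psi\ \text{is nondecreasing},\tag{5}$$
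$$\mu^2B_0+\tau_2\,\mathbb E[\psi(V)^2]\le a^2.\tag{6}$$

For (c), we test $h$ against unit vectors that do not depend on a given block of the data. Each such vector produces a solution of (5). If (6) always failed, we could keep building test vectors with larger overlap, until the overlap exceeded $\|h\|$.

### B.3 Proof of Proposition B.1

**Step 1: Comparison.** Let $\Phi=\min_\Omega H$. Changing one row $(z_i,w_i,g_i)$ changes $\Phi$ by $O(1/m)$, and $\Phi$ is $\gamma R/\sqrt m$-Lipschitz in $\zeta$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\Phi=O(1/m)$.

A *move* is a possibly randomized transformation of the data that preserves its law. If $H'$ and $\Phi'$ are the objective and its minimum after a move, then

$$H'(\mu,h')-H(\mu,h)\ge\Phi'-\Phi\quad\text{for all }\|h'\|\le R,\qquad\mathbb E|\Phi'-\Phi|=O(m^{-1/2}).\tag{7}$$

If the residual vector changes by $e$, the loss term changes by $u^Te/m+O(\|e\|^2/m)$. The implied constants below are bounded with probability tending to one.

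**Step 2: Three Gaussian moves.** First, let $v$ be a unit vector independent of $(z,w,\mathbf G)$. Replace $(w,\mathbf Gv)$ by
$$(w\cos t+\mathbf Gv\sin t,\ \ \mathbf Gv\cos t-w\sin t),$$
leaving $\mathbf G$ unchanged on $v^\perp$. Then $H(\mu,h)$ changes by
$$t\gamma\big(u^T\mathbf Gv/m-\hat\nu\,v^Th\big)+O(t^2).$$
Using (7) with both signs of $t$, and then letting $t\to0$, shows that the bracket is $o_P(1)$. On $E_m$, stationarity gives $\mathbf G^Tu/m+Qh=\mu q+\gamma\zeta/\sqrt m$. Hence, on $E_m$,

$$v^T(Q+\hat\nu)h=v^T(\mu q+\gamma\zeta/\sqrt m)+o_P(1).\tag{8}$$

Second, let $J$ be a set of columns, and let $p\in\mathbb R^m$ be a unit vector determined by $z$, $w$ and the columns outside $J$. For $j\in J$ put $b_j=\mathbf G_j^Tp$. Rotate each pair $(b_j,\zeta_j)$ by the angle $tF(Q_{jj})$, leaving $\mathbf G_j$ unchanged on $p^\perp$. Then $H(\mu,h)$ changes by
$$t\Big(\frac{u^Tp}m\,\zeta_J^TF(Q)h+\frac\gamma{\sqrt m}\,b_J^TF(Q)h\Big)+O(t^2).$$
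The same argument gives

$$-\frac{b_J^TF(Q)h}{\sqrt m}=\frac{u^Tp}{\sqrt m}\cdot\frac{\zeta_J^TF(Q)h}{\gamma\sqrt m}+o_P(1).\tag{9}$$

Third, let $J$ be deterministic. Flipping the sign of $\zeta_J$ changes $H(\mu,h)$ by $2\gamma\zeta_J^Th/\sqrt m$. Flipping $\zeta_J$, the columns in $J$, and $h_J$ together changes it by $2\mu q_J^Th$. By (7), the negative parts of both quantities have expectation $O(m^{-1/2})$, uniformly in $J$. Integrating over the level sets $J=\{j:F(Q_{jj})>x\}$ proves the inequalities of (b) in probability.

**Step 3: Blocks and probes.** For each integer $K$, assign the rows independently and uniformly to $K$ *row blocks*. Assign the columns with $q_j^2\le m^{-1/2}$ in the same way to $K$ *column blocks*. The other $O(\sqrt m)$ columns belong to no block. These assignments are independent of the data, and moves are performed conditionally on them.

By Chebyshev's inequality, each row block $I$ and column block $J$ satisfy, up to $o_P(1)$,

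$$\frac{|I|}m=\frac{|J|}n=\frac1K,\qquad\|q_J\|^2\le\frac{\|q\|^2}K,\qquad\frac{w_I^Tu}{|I|}=\frac{w^Tu}m,\qquad\frac{z_I^Tu}{|I|}=\frac{z^Tu}m.\tag{10}$$

Let $P$ be the law of $X=(Z,G_1,G_2)$, where $G_1,G_2$ are independent standard normals. Let $\mathcal T$ be a countable set of bounded continuous functions that is dense in the unit sphere of $L^2(P)$.

For proper subsets $\mathsf R$ of the row blocks and $\mathsf C$ of the column blocks, we define *probes for $(\mathsf R,\mathsf C)$* recursively. The first coordinate vector outside $\mathsf C$ is a probe. Suppose that for all blocks $I\notin\mathsf R$ and $J\notin\mathsf C$ we are given $\phi^{IJ}\in\mathcal T$ and a probe $v^{IJ}$ for $(\mathsf R\cup\{I\},\mathsf C\cup\{J\})$. Define three vectors:

- $p^J$ is the normalization of the vector with entries $\phi^{IJ}(z_i,w_i,g_i^Tv^{IJ})$ for $i\in I\notin\mathsf R$, and zero on $\mathsf R$;
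- $b$ has entries $b_j=\mathbf G_j^Tp^J$ for $j\in J\notin\mathsf C$, and zero elsewhere;
- $q^\circ$ is $q$ with the blocks in $\mathsf C$ set to zero.

For rational $\mu',\beta'$ and a polynomial $F$ with rational coefficients, the normalization of

$$F(Q)\big(\mu'q^\circ-\beta'b/\sqrt m\big)\tag{11}$$

is then a probe for $(\mathsf R,\mathsf C)$. A zero vector is normalized to a coordinate vector with the permitted support.

There are countably many probes. By induction, a probe for $(\mathsf R,\mathsf C)$ vanishes on $\mathsf C$. Apart from the block assignments, it depends only on $z_i,w_i,\mathbf G_{ij}$ with $i$ outside $\mathsf R$ and $j$ outside $\mathsf C$. In particular, $p^J$ does not depend on the columns in $J$. So the entries of $b$ in each block $J\notin\mathsf C$ are iid standard normal, and (9) applies. Also, the squared norm of (11) is at most

$$\mu'^2\|F(Q)q\|^2+\beta'^2m^{-1}\operatorname{tr}F(Q)^2+o_P(1).\tag{12}$$

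**Step 4: A resampling move.** Let $v$ be a probe for $(\mathsf R,\mathsf C)$, let $I\in\mathsf R$, and let $\Pi$ project onto $v^\perp$. The variables $X_i=(z_i,w_i,g_i^Tv)$, $i\in I$, are iid with law $P$.

Fix a symmetric, continuous, compactly supported $A:\mathbb R^3\times\mathbb R^3\to[0,1]$ that is not $P\otimes P$-null. Fix rationals $t\in(0,1)$, $\mu'$, $\rho'$ and $\tau'>0$. With $\tilde X$ an independent copy of $X$, put
$$\omega(X)=\mu'Z+\gamma G_1+\rho'G_2,$$
$$\Delta(X)=\mathbb E[A(X,\tilde X)\,\omega(\tilde X-X)\mid X],\qquad D=\mathbb E[A(X,\tilde X)\,\omega(\tilde X-X)^2]>0 .$$

For each $i\in I$, draw $\tilde X_i\sim P$ and replace $X_i$ by it with probability $tA(X_i,\tilde X_i)$, keeping $\Pi g_i$ fixed. Call the result $X_i'$. This preserves the law of the data because $A$ is symmetric.

Put $e_i=\omega(X_i'-X_i)-t\Delta(X_i)$ for $i\in I$, and $e_i=0$ otherwise. Given the original data, the $e_i$ are independent, bounded and centered. Since $\mathbb E\Delta^2\le D$, the law of large numbers and Chebyshev's inequality give

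$$\frac{\|e\|^2}m\xrightarrow{P}\frac{tD-t^2\mathbb E\Delta^2}K>0,\qquad \frac{e^T\mathbf G\Pi h}m\xrightarrow{P}0,\qquad \frac{\zeta^Tv}{\sqrt m}\xrightarrow{P}0.\tag{13}$$

Now put $\bar b=\Pi\mathbf G^Te/\|e\|$ and $\vartheta=\|e\|/(\gamma\tau'\sqrt m)$. Replace $(\bar b,\Pi\zeta)$ by
$$(\bar b\cos\vartheta-\Pi\zeta\sin\vartheta,\ \ \Pi\zeta\cos\vartheta+\bar b\sin\vartheta),$$
leaving the other components of $\mathbf G$ and $\zeta$ unchanged. If $e=0$, do nothing.

To see that this also preserves the law, condition on the rows outside $I$ and on all $X_i,X_i'$. This fixes $e$ and $\vartheta$. The vectors $(\Pi g_i)_{i\in I}$ and $\Pi\zeta$ remain independent standard Gaussians on $v^\perp$, and we have applied an orthogonal transformation to them. The two stages together therefore form a move.

**Step 5: Choice of outcomes.** Restrict $F$ and $A$ to countable dense families. Consider the following assertions of convergence in probability, for all $K$, all probes and all rational parameters:

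- equation (8) for $v$ proportional to $F(Q)q_J$ or $F(Q)\zeta_J$, where $J$ is a block or the set of all columns;
- the limits $m^{-1/2}q_J^TF(Q)\zeta\to0$ and $m^{-1}\sum_{j\in J}F(Q_{jj})(\zeta_j^2-1)\to0$;
- the inequalities of (b), the statements (9), (10), (12), (13), and $\Phi'-\Phi\to0$ for the moves of Step 4;
- the laws of large numbers for the squared norms of $z,w,b$, and convergence of the empirical law of $(X_i)_{i\in I}$ to $P$, with second moments.

This list is countable. Along a subsequence on which $\mathbb P(E_m)$ is bounded below, choose for each $k$ a large $m_k$ and an outcome in $E_{m_k}$ at which the first $k$ errors are at most $1/k$. All the assertions then hold as ordinary limits, and the rest of the proof is deterministic.

Take a diagonal subsequence on which $\mu$, $\|h\|$, $\hat\nu$, $z^Tu/m$ and all probe overlaps $v^Th$ converge. Uniform approximation extends the assertions to every continuous $F$. This proves (a) and (b), as well as the version of (a) restricted to any column block.

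Since $|u_i|\le\|\ell'\|_\infty$, we may also assume that for each pair $(v,I)$ in Step 4 there is a function $U$, with $|U|\le\|\ell'\|_\infty$, such that

$$\frac1{|I|}\sum_{i\in I}u_i\phi(X_i)\to\mathbb E[U(X)\phi(X)]\tag{14}$$

for all continuous $\phi$ of at most linear growth.

**Step 6: Each probe gives a solution of (5).** Assume the hypothesis of (c). By (a), $\zeta^Th/(\gamma\sqrt m)\to\tau_1>0$. Take $(v,I)$ as in Step 4, and put $\rho=\lim v^Th$.

By (13), the resampling move changes the residual vector at $(\mu,h)$ by
$$t\big(\Delta(X_i)\big)_{i\in I}+\Big(1-\frac{\tau_1}{\tau'}\frac{\sin\vartheta}\vartheta\Big)e,$$
up to a vector of norm $\sqrt m\,\big(O(|\mu'-\mu|+|\rho'-\rho|)+o(1)\big)$. It changes the term $-\gamma\zeta^Th/\sqrt m$ by
$$\gamma^2\tau_1(1-\cos\vartheta)+o(1)\le\frac{\tau_1\|e\|^2}{2\tau'^2m}+o(1).$$

Apply (7). Let $m\to\infty$, and then let $(\mu',\rho',\tau')\to(\mu,\rho,\tau_1)$. Since $\vartheta^2$ and $\|e\|^2/m$ are $O(t)$, we obtain
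$$0\le\frac tK\Big(\mathbb E[U\Delta]+\frac D{2\tau_1}\Big)+O(t^{3/2}),$$
where now $\omega=\mu Z+\gamma G_1+\rho G_2$.

Let a tilde denote evaluation at $\tilde X$. Symmetry of $A$ gives $\mathbb E[U\Delta]=-\frac12\mathbb E[A(\tilde U-U)(\tilde\omega-\omega)]$. Put $T=\omega-\tau_1U$, divide by $t$, and let $t\to0$. This gives
$$\mathbb E\big[A\,(\tilde\omega-\omega)(\tilde T-T)\big]\ge0 .$$
As $A$ ranges over a dense family, $(\tilde\omega-\omega)(\tilde T-T)\ge0$ almost surely.

The support of $(\omega,T)$ is therefore a monotone subset of the plane. Such a set has more than one point above at most countably many abscissas. Since $\omega$ has a positive density, $T$ is almost surely a nondecreasing function of $\omega$. Thus $U=\psi(\omega)$ with $\mathrm{id}-\tau_1\psi$ nondecreasing.

By (10) and (14), $\mathbb E[G_1U]=\gamma\nu$ and $\mathbb E[ZU]=\chi$. Put $a=(\gamma^2+\rho^2)^{1/2}$ and $G=(\gamma G_1+\rho G_2)/a$. Then $\mathbb E[G_1U]=(\gamma/a)\mathbb E[GU]$, so $(a,\psi)$ satisfies (5). Also $a$ lies in the required interval, because $|\rho|\le\bar h$.

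**Step 7: Growth of the overlap.** Suppose (6) fails for every pair produced in Step 6. Fix an integer $\bar k>2R^2/\gamma^2$. We claim the following for $K$ large enough:

> For $0\le k\le\bar k$ and $|\mathsf R|,|\mathsf C|\le\bar k-k$, some probe $v$ for $(\mathsf R,\mathsf C)$ has $\lim(v^Th)^2\ge k\gamma^2/2$.

The case $k=\bar k$ contradicts $\|h\|\le R$, so the claim proves (c). The case $k=0$ is trivial.

Assume the claim for $k$, and let $|\mathsf R|,|\mathsf C|\le\bar k-k-1$. For $I\notin\mathsf R$ and $J\notin\mathsf C$, let $v^{IJ}$ be the probe it provides for $(\mathsf R\cup\{I\},\mathsf C\cup\{J\})$. Let $U^{IJ}$ be the limit in (14) for $(v^{IJ},I)$, and put $\beta=\min_{I,J}\|U^{IJ}\|_{L^2(P)}$. Since (6) fails,
$$N:=\mu^2B_0+\tau_2\beta^2>\gamma^2+k\gamma^2/2 .$$

Choose $\phi^{IJ}\in\mathcal T$ with $\mathbb E[U^{IJ}\phi^{IJ}]\ge\beta-1/K$, and form $p^J$, $b$ and $q^\circ$ as in Step 3. The implied constants below do not depend on $K$. By (10) and (14),
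$$\lim\frac{u^Tp^J}{\sqrt m}=\frac{K^{-1}\sum_{I\notin\mathsf R}\mathbb E[U^{IJ}\phi^{IJ}]}{(1-|\mathsf R|/K)^{1/2}}\ge\beta-O(\bar k/K).$$
The block version of (a) gives
$$\frac{\zeta_J^TMh}{\gamma\sqrt m}=\frac1m\sum_{j\in J}M_{jj}^2+o(1),\qquad (q^\circ)^TMh=\mu\|Mq^\circ\|^2+o(1).$$

Put $\tilde v=M(\mu q^\circ-\beta b/\sqrt m)$. Sum (9) over $J\notin\mathsf C$, and use (10) to bound the omitted blocks. Together with (12), this yields
$$\liminf\tilde v^Th\ge N-O(\bar k/K),\qquad\limsup\|\tilde v\|^2\le N .$$
For large $K$, it follows that $\liminf(\tilde v^Th)^2/\|\tilde v\|^2\ge N-\gamma^2/4$.

Approximating $\mu$ and $\beta$ by rationals, and $M$ by a polynomial in $Q$, gives a probe (11) whose limiting squared overlap is at least $N-\gamma^2/2>(k+1)\gamma^2/2$. This completes the induction. ∎

## C Fundamental Limits for Linear Models: Proofs for Section 2

### C.1 An Auxiliary Result

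**Lemma C.1.** *Suppose $(a_k,\kappa_k,\psi_k)$ satisfy (F2) and (F3), with $0<a_k\le\bar a<1$ and $\mathbb E[G\psi_k(V_{a_k})]/a_k\to1$. Then some limit point of $(a_k)$ is the first entry of a feasible triple.*

*Proof.* Since $\mathcal B(\kappa)\to1$ as $\kappa\to\infty$, (F3) bounds $\kappa_k$. Hence $\mathbb E[\psi_k(V_{a_k})^2]\le Ca_k^2$. By (3), $1-o(1)\le Ca_k^2\mathcal I(V_{a_k})$, so (4) keeps $a_k$ away from zero. Pass to a subsequence with $a_k\to a>0$ and $\kappa_k\to\kappa$.

The functions $T_k=\mathrm{id}-d_1(\kappa_k)\psi_k$ are nondecreasing, and $\mathbb E[T_k(V_{a_k})^2]$ is bounded. Each half-line has probability bounded below uniformly in $k$, so the $T_k$ are locally uniformly bounded. By Helly's theorem, a subsequence converges to a nondecreasing $T$ at its continuity points.

Put $\psi=(\mathrm{id}-T)/d_1(\kappa)$, which satisfies (F2). Then $\psi_k(V_{a_k})\to\psi(V_a)$ almost surely. Fatou's lemma gives (F3), and boundedness in $L^2$ gives (F1). ∎

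### C.2 Proof of Lemma 2.1

As $\kappa\to\infty$, $1-\mathcal B(\kappa)$ is of order $1/\kappa$, while $d_2(\kappa)=O(\kappa^{-2})$. So $(a,\kappa,\mathrm{id})$ is feasible for some large $\kappa$ and some $a<1$. Lemma C.1 then shows that the infimum $\alpha_\star$ is attained and positive.

Let $(a,\kappa,\psi)$ be feasible. For $0<a'<a$, put $\bar\psi(v)=\mathbb E\psi(v+\sqrt{a^2-a'^2}\,G)$. This function satisfies (F1) and (F2) at $a'$, and $\mathbb E[\bar\psi(V_{a'})^2]\le\mathbb E[\psi(V_a)^2]$ by Jensen's inequality. If (F3) were strict, we could therefore decrease $a$. So (F3) is an equality for every feasible triple with $a=\alpha_\star$.

If $\kappa_\star=0$, a small increase of $\kappa$ would preserve (F2), because $d_1$ decreases. It would also make (F3) strict, because $\mathcal B'(0)=0>d_2'(0)$. Hence $\kappa_\star>0$. Likewise, $\psi_\star$ must minimize $\mathbb E[\psi(V_\star)^2]$ subject to (F1) and (F2). This minimizer is unique almost everywhere by strict convexity. It has mean zero, since adding a constant preserves both constraints.

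Write $\xi=\xi_{\alpha_\star}$, and take expectations at $V_\star$. For $T=\mathrm{id}-d_\star\psi$, condition (F1) reads
$$-\mathbb E[\xi T]=1-d_\star .$$
The left side equals $\mathbb E[GT]/\alpha_\star$. For nondecreasing $T$ it is nonnegative, and it vanishes only for constant $T$. So $d_\star\le1$, and $d_\star=1$ forces $T_\star=0$.

Suppose $d_\star<1$, and let $T_t$ be the projection of $\mathrm{id}+t\xi$. It minimizes $\mathbb E(V_\star-T)^2-2t\,\mathbb E[\xi T]$ over nondecreasing $T$. The quantity $-\mathbb E[\xi T_t]$ is continuous in $t$ and equals $1$ at $t=0$. Comparison with $T=0$ bounds it by $\mathbb EV_\star^2/(2t)$. It therefore equals $1-d_\star$ for some $t>0$, and that $T_t$ solves the constrained problem. ∎

### C.3 Proof of Theorem 2.1

Suppose the theorem fails. Then the hypothesis of Lemma B.1 holds with $R=1$, some $\bar a<\alpha_\star$ and some $c>0$. Fix $\eta>0$, and apply Lemma B.1 followed by Proposition B.1. Here $\mu=1$, $Q=\Lambda+\eta$, $q=\Lambda\theta_0$, and $\bar h^2+\gamma^2\le\bar a^2<1$.

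Put $\tilde\nu=\nu+\eta$. Part (a) with $F(Q)=\Lambda^{-2}$ gives
$$\theta_0^Th+\tilde\nu\,q^T\Lambda^{-2}h\to1 .$$
If $\tilde\nu\le0$, part (b) would give $\liminf\theta_0^Th\ge1$, contradicting $\bar h<1$. So $\tilde\nu>0$, and part (c) applies.

With $\kappa=\lambda/\tilde\nu$, we have $M=\tilde\nu^{-1}\Sigma(\Sigma+\kappa)^{-1}$. Thus $\tau_k=d_k(\kappa)/\tilde\nu^k$ and $B_0=\mathcal B(\kappa)$. The triple $(a,\kappa,\psi/\tilde\nu)$ satisfies (F2) and (F3), with $a\le\bar a$ and
$$\frac{\mathbb E[G\,\psi(V_a)/\tilde\nu]}{a}=\frac{\nu}{\tilde\nu}=1-\frac{\eta\kappa}\lambda .$$

Since $\mathcal B(\kappa)\le\bar a^2<1$, the value $\kappa$ is bounded uniformly in $\eta$. Let $\eta\to0$. Lemma C.1 gives a feasible triple with first entry at most $\bar a<\alpha_\star$, a contradiction. ∎

### C.4 Proof of Theorem 2.2

**Convexity.** We show that $T_\star$ is 1-Lipschitz. This is clear if $d_\star=1$. Otherwise $T_\star$ is the projection of $Y=\mathrm{id}+t\xi$, and $Y'\le1$ by log-concavity.

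Put $C(x)=\mathbb E[(Y-T_\star)(V_\star)\mathbf 1\{V_\star>x\}]$. The optimality conditions for projection onto a cone give $C\le0$, $\mathbb E[Y-T_\star]=0$, and
$$\int C\,dT_\star=\mathbb E[(Y-T_\star)T_\star]=0 .$$
So the continuous function $C$ attains its maximum, zero, at every $x$ in the support of $dT_\star$. Its one-sided derivatives there give $T_\star(x+)\le Y(x)\le T_\star(x-)$.

Hence $T_\star$ is continuous, equals $Y$ on that support, and is locally constant elsewhere. Its increment over a closed interval is either zero or the increment of $Y$ between the first and last support points in the interval. It is therefore 1-Lipschitz.

Appendix A.2 now supplies $\mathcal L_\star$ with $\psi_\star(v)\in\partial\mathcal L_\star(T_\star(v))$. The function $\psi_\star$ is continuous with mean zero, so it has a zero, and $\mathcal L_\star$ attains its minimum. Its Moreau envelopes are thus bounded below with at most quadratic growth, so they are admissible.

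**Error.** Take $\epsilon<1$. Write $a=\alpha_\star$, $d=d_\star$ and $\beta^2=\mathbb E[\psi_\star(V_\star)^2]$, and let $\mathcal D$ be the conjugate of $\mathcal L_\star$. Restrict to $\|h\|\le2$ and express the loss through its conjugate.

For large $C$, with probability tending to one, the dual maximizers for all such $h$ lie in
$$S_u=\Big\{u:\ \|u\|^2+\sum_i\mathcal D(u_i)\le Cm\Big\}.$$
This set is compact and convex. A closed convex function of one variable is continuous relative to its domain, so $\sum_i\mathcal D(u_i)$ is continuous on $S_u$. Conditionally on $z$, the auxiliary objective in Theorem A.1 is $\mathcal A(h,u)-\eta\|u\|^2/(2m)$, where
$$\mathcal A(h,u)=\frac1m\Big(\|h\|g^Tu+\|u\|b^Th+z^Tu-\sum_i\mathcal D(u_i)\Big)+\mathcal P(1,h).$$

Put $u^\circ=\psi_\star(z+ag)$ and $h^\circ=(\Lambda+I)^{-1}(\Lambda\theta_0-\beta b/\sqrt m)$. By (F1) and equality in (F3), the following limits hold in probability:
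$$\frac{\|u^\circ\|}{\sqrt m}\to\beta,\qquad\frac{g^Tu^\circ}m\to a,\qquad\|h^\circ\|\to a,\qquad\frac{b^Th^\circ}{\sqrt m}\to-\beta d .$$
Also $\mathcal D(\psi_\star(v))=\psi_\star(v)T_\star(v)-\mathcal L_\star(T_\star(v))=O(1+v^2)$. So $\mathcal A(h^\circ,u^\circ)$ converges to a constant $\mathcal A^\circ$, and $u^\circ\in S_u$ with probability tending to one.

Uniformly in $h$, the function $\mathcal A(h,u^\circ)$ equals $a\|h\|+\beta b^Th/\sqrt m+\mathcal P(1,h)$ plus a constant and $o_P(1)$. This expression is $\kappa_\star/C_0$-strongly convex, and its gradient at $h^\circ$ is $(a/\|h^\circ\|-1)h^\circ=o_P(1)$. Hence
$$\mathcal A(h,u^\circ)\ge\mathcal A^\circ+\frac{\kappa_\star}{2C_0}\|h-h^\circ\|^2-o_P(1).$$

Next, since $\|u^\circ\|\|u\|\ge u^Tu^\circ$, we have uniformly on $S_u$
$$\mathcal A(h^\circ,u)\le\frac1m\Big((z+ag-du^\circ)^Tu-\sum_i\mathcal D(u_i)\Big)+\mathcal P(1,h^\circ)+o_P(1)\le\mathcal A^\circ+o_P(1).$$
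The last step holds because $u_i^\circ\in\partial\mathcal L_\star(z_i+ag_i-du_i^\circ)$, so $u^\circ$ maximizes the bracket.

By Theorem A.1, the minimum of the RERM objective over $\|h\|\le2$ is at most $\mathcal A^\circ+o_P(1)$. Its minimum over $a+\epsilon\le\|h\|\le2$ is at least
$$\mathcal A^\circ+\frac{\kappa_\star\epsilon^2}{2C_0}-\frac{\eta\beta^2}2-o_P(1).$$
For $\eta<\kappa_\star\epsilon^2/(C_0\beta^2)$, the minimizer on the ball therefore has $\|h\|<a+\epsilon<2$ with probability tending to one. By convexity it is the global minimizer. ∎

### C.5 Proof of Proposition 2.1

Write $\mathcal I=\mathcal I(V_a)$ and $\mathcal K(\kappa)=\mathcal B(\kappa)+d_2(\kappa)/\mathcal I$.

(a) The substitution $x\delta=\kappa/(1+\kappa)$ turns $\mathcal K(\kappa)=a^2$ into the equation of [1, Theorem 2.1]. The minimum of $\mathcal K$ is $1/(1+\delta\mathcal I)$, attained at $\kappa=1/(\delta\mathcal I)$. By (4), both that bound and $\alpha_F$ equal the smallest root of $a^2(1+\delta\mathcal I)=1$.

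At this root, $d_1(\kappa)=a^2\mathcal I$. For $\psi=-\xi_a/\mathcal I$, the function in (F2) is then $\mathbb E[Z\mid V_a=v]$, which is nondecreasing. So $\alpha_\star=\alpha_F$.

(b) Suppose $a=\alpha_\star=\alpha_F$. Then $\mathcal K\ge a^2$ everywhere, since otherwise continuity would give $\alpha_F<a$. By (3) and (F3), $\kappa_\star>0$ minimizes $\mathcal K$, and $\psi_\star=-\xi_a/\mathcal I$.

Put $\beta(s)=s/(s+\kappa_\star)$. The equation $\mathcal K'(\kappa_\star)=0$ gives
$$\mathcal B(\kappa_\star)=(1-\beta(s_+))^2=\frac1{\delta\mathcal I}\int\frac{\beta}{\beta(s_+)}\,\beta(1-\beta)\,d\pi<\frac{d_1(\kappa_\star)-d_2(\kappa_\star)}{\mathcal I}.$$
Hence $t:=d_\star/\mathcal I>a^2$. Since $Z$ is bounded,
$$T_\star(v)=(1-t/a^2)v+(t/a^2)\,\mathbb E[Z\mid V_a=v]\to-\infty\quad\text{as }v\to+\infty .$$
This contradicts (F2). ∎

### C.6 Proof of Corollary 2.1

Taking $\psi=\mathrm{id}$ gives the last inequality. By (3) and Stam's inequality, $\mathbb E[\psi_\star(V_\star)^2]\ge\alpha_\star^2+1/\mathcal I(Z)$. Inserting this in (F3), with $\kappa_\star>0$ and $d_\star\le1$, gives the middle inequality. The first follows from $\mathcal I(Z)\mathbb EZ^2\ge1$ and from $\mathcal E(cv)\ge c\,\mathcal E(v)$ for $0<c\le1$. ∎

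## D Fundamental Limits for Binary Models: Proof of Theorem 3.1

**Reduction.** Put $\theta=\mu\theta_0+h$. Comparison with $x=0$ bounds $\|\theta\|$ for all global minimizers. If $\eta\bar a^2\le\lambda/(2C_0)$, $\gamma\le1$ and $\ell\ge0$, then also
$$H\ge\frac{\lambda}{4C_0}\|\theta\|^2-\frac{\|\zeta\|}{\sqrt m}\|\theta\| .$$
We can thus fix $R$ so that, with probability tending to one, all global minimizers and all points with $H\le\mathcal L(0)$ are interior to $\Omega$.

Suppose the theorem fails for some $\epsilon$. Then the hypothesis of Lemma B.1 holds with $\bar a=\sigma_\star-\epsilon/(2R)$ and $2c=\epsilon^2/4$. For small $\eta$, apply Lemma B.1 and then Proposition B.1. The limits satisfy $\bar h^2+\gamma^2\le\bar a^2\mu^2$, so $\mu\ne0$.

Put $\tilde\nu=\nu+\eta$. In the decomposition $\mathbb R\theta_0\oplus\theta_0^\perp$,

$$\Lambda+\tilde\nu=\begin{pmatrix}q_0+\eta\bar a^2+\tilde\nu&-q^T\\-q&Q+\nu\end{pmatrix}.\tag{15}$$

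**Positivity.** By interlacing, the limiting spectrum of $Q+\nu$ is the law of $\lambda/s+\tilde\nu$ under $\pi$. Let $F\ge0$ be continuous and vanish on $[-\nu,\infty)$. Part (a), together with part (b) applied to $-(x+\nu)F(x)$, gives $m^{-1}\operatorname{tr}F(Q)\to0$. Hence $\lambda/s_++\tilde\nu\ge0$.

Next take $F(x)=(|x+\nu|+\epsilon')^{-2}$, so that $(x+\nu)^2F^2\le F$. Part (a) and Cauchy–Schwarz give $\lim m^{-1}\operatorname{tr}F(Q)\le R^2/\gamma^2$ for every $\epsilon'>0$. By Assumption 4, this rules out $\lambda/s_++\tilde\nu=0$. Since $\|\Sigma\|\to s_+$, the matrix (15) is eventually uniformly positive definite, and part (c) applies.

**Scalar inequality.** Put $t=\tilde\nu/\lambda>-1/s_+$ and $\beta=\lambda/r_1(t)$. Block inversion of (15) and interlacing give
$$q_0+\eta\bar a^2+\tilde\nu-q^TMq\to\beta,\qquad1+B_0=\frac{r_2(t)}{r_1(t)^2},\qquad\tau_2=\frac{\bar d(t)}{\lambda^2}.$$
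Stationarity in $\mu$ reads $z^Tu/m=q^Th-q_0\mu$, and part (a) gives $q^Th=\mu q^TMq+o(1)$. Thus
$$\chi/\mu=\nu-\beta',\qquad\text{where }\beta'=\beta-\eta(1+\bar a^2).$$

Take $(a,\psi)$ from part (c). Put $\sigma=a/|\mu|\le\bar a$ and $\bar\psi(x)=\psi(\mu x)/\mu$. After changing the sign of $G$ if $\mu<0$, we have
$$\mathbb E[G\bar\psi(W_\sigma)]=\sigma\nu,\qquad\mathbb E[Z\bar\psi(W_\sigma)]=\nu-\beta'.$$

As in [1], we project onto the span of $W_\sigma$ and its score $\xi$. The variables $W_\sigma$ and $-\xi(W_\sigma)-W_\sigma/(1+\sigma^2)$ are orthogonal, with squared norms $1+\sigma^2$ and $\mathcal J(\sigma)/(1+\sigma^2)^2$. Their inner products with $\bar\psi(W_\sigma)$ are $(1+\sigma^2)\nu-\beta'$ and $\beta'/(1+\sigma^2)$. Bessel's inequality and (6) give

$$1+\sigma^2\ge\frac{r_2(t)}{r_1(t)^2}+\tau_2\,\mathcal F_\sigma(\nu,\beta'),\qquad\mathcal F_\sigma(x,y):=\frac{y^2}{\mathcal J(\sigma)}+\frac{(y-(1+\sigma^2)x)^2}{1+\sigma^2}.\tag{16}$$

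**The limit $\eta\to0$.** The definition of $r_1$ gives $\beta-\tilde\nu\ge\lambda/s_+$. So $|\nu-\beta'|$ is bounded below for small $\eta$. Moreover, $\tau_2\ge c_1/(1+\nu^2)$, and Cauchy–Schwarz gives
$$\mathbb E[\bar\psi(W_\sigma)^2]\ge\max\big\{(\nu-\beta')^2,\ \nu^2/\mathcal I(W_\sigma)\big\}.$$
Therefore (6) implies $\sigma^2\ge c_2\min\{1,1/\mathcal I(W_\sigma)\}$, with $c_1,c_2>0$ independent of $\eta$. Since $Z$ has a density, (4) keeps $\sigma$ away from zero. Along a sequence $\eta\to0$, we may assume $\sigma\to\sigma_0\in(0,\bar a]$.

The quadratic form $\mathcal F_\sigma$ is positive definite and continuous in $\sigma$. The vector $(\tilde\nu,\beta)$ is bounded away from zero and lies within $O(\eta)$ of $(\nu,\beta')$. Hence $\mathcal F_\sigma(\nu,\beta')\ge(1-o(1))\mathcal F_{\sigma_0}(\tilde\nu,\beta)$, and (16) becomes
$$1+\sigma^2\ge(1-o(1))\,\Psi(\sigma_0,t).$$
It follows that $\inf_t\Psi(\sigma_0,t)\le1+\sigma_0^2$ with $\sigma_0\le\bar a<\sigma_\star$. This contradicts the definition of $\sigma_\star$. ∎
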